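# The Exact Dimension-Free Rate for Density Forecasting with Arbitrary Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose $x_t\in\mathbb R^D$ is a bounded function of a latent Markov chain plus Gaussian noise. The state space, the transition kernel and the function are unknown, and no smoothness is assumed. Under Doeblin's condition, we show that the minimax Kullback-Leibler risk of estimating the one-step predictive density from $T$ observations is $(D/T)^{\gamma+o(1)}$ as $D$ and $T/D$ grow at any relative speed. The upper bound holds for every $D$. The exponent $\gamma\in(0,1/2]$ is an explicit function, with three phases, of the ratio of the chain's forgetting rate to the signal's strength. It is attained by a Bayesian estimator whose sieve comes from randomly compressing the latent paths. Allowing a randomized estimator to fail with high probability does not improve the exponent. We also prove a polynomial rate, with a dimension-free exponent, for all geometrically ergodic latent chains and state-dependent covariances.

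**Keywords:** Bayesian nonparametrics, curse of dimensionality, density forecasting, minimax rates, random compression, state-space models

## 1 Introduction

Density forecasts for many series are commonly built from a latent state that moves the parameters of a Gaussian distribution. Researchers rarely know the state's dimension or its law of motion. If these are left unrestricted, the predictive density is an infinite Gaussian mixture whose weights depend on the entire past. This paper asks whether such a density can be estimated at a rate whose exponent does not deteriorate with the number of series $D$, and what the best such exponent is.

The question comes from Chang and Sangrey (2020). They consider Gaussian mixtures with bounded means and a geometrically ergodic latent state, and they propose random compression as a way around the curse of dimensionality. They state a Hellinger rate of $\sqrt{\log T/T}$, with $D$ appearing only in the constant, that is to hold with high probability over the compression. We use none of their theorems. We show that random compression does yield a dimension-free exponent, and in fact the optimal one, but that the optimal rate is much slower than parametric.

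Let the signal have Euclidean norm at most $R$, and let the chain satisfy Doeblin's condition with constant $1-\rho$. Our main result is that the minimax forecasting risk satisfies

$$\mathcal R_T=(D/T)^{\gamma+o(1)}\qquad\text{as }\min\{D,T/D\}\to\infty,\tag{1}$$

where $\gamma$ depends only on $k=2\log(1/\rho)/R^2$. For $k\le1$ it equals $1-2/(1+\sqrt{1+4k})$. It follows a second algebraic formula up to $k=(14\sqrt7-20)/9$, and it equals $1/2$ afterwards. The sample size needed for a given accuracy is therefore linear in $D$, whatever the state space.

The lower bound uses finite-state chains that satisfy Chang and Sangrey's assumptions. It applies even to randomized estimators that need only succeed with probability $e^{-D}$. Hence, for large fixed $D$, tolerating a failure probability cannot deliver a uniform risk of order $\log T/T$.

Our second result removes Doeblin's condition. For every geometrically ergodic latent chain, the risk is at most a power of $d/T$, where $d$ is the number of parameters in one mixture component. The power does not depend on $d$ or on the state space.

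The closest earlier work is Han et al. (2024). They obtain the risk $K(K+D)\log T/T$ for Gaussian hidden Markov models with $K$ states, which is uninformative when $K$ is unrestricted. Sharan et al. (2018) bound the cost of forecasting from a short window, which gives logarithmic rates for finite alphabets. Their window bound is extended to continuous states in arXiv:2612.21956. Gassiat et al. (2020) prove identification and consistency on general state spaces, without rates. Lehéricy (2021) compares a penalized likelihood estimator with the best finite-state approximation. For independent data, Saha and Guntuboyina (2020) obtain nearly parametric rates whose logarithmic factor is exponential in $D$, and Doss et al. (2023) obtain the rate $D/T$ for a fixed number of components. Romanov et al. (2022) relate channel capacity to learning the centers of a mixture. To our knowledge, neither (1) nor the rate under geometric ergodicity was known.

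Several of our tools are borrowed. Sampling the atoms of a mixture is Maurey's method (Pisier, 1981), known in information theory as soft covering (Wyner, 1975; Hayashi, 2006). The forgetting argument adapts Boyen and Koller (1998). The passage from marginal likelihoods to forecasts follows Yang and Barron (1999) and Han et al. (2024). Codes are hidden in latent chains in the lower bounds of Sharan et al. (2018). The new ingredients are a dimension-free inequality for one Gaussian mixture seen against another, a compression scheme that exploits it, and a family of chains that matches it.

Section 2 defines the processes and the exponent. Section 3 builds the sieve. Section 4 gives the estimator and the rates, and Section 5 concludes. All proofs are in the appendices.

## 2 Data Generating Process

We write $x_i^j=(x_i,\dots,x_j)$ and $\mathcal F_t=\sigma(x_i:i\le t)$. In any dimension, $\phi_\theta$ is the $N(\theta,I)$ density and $p_G=\int\phi_\theta\,G(d\theta)$. We set $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Kullback-Leibler divergence is $\mathrm{KL}$, mutual information is $I$, and total variation takes values in $[0,1]$.

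**Definition 1** (Data Generating Process). Let $(z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $Q$ and marginal $\pi$. Given the chain, the $x_t$ are independent with densities $W_{\theta(z_t)}$. The family $\{W_\theta\}$ is known. The state space, $Q$ and the measurable map $\theta(\cdot)$ are unknown.

Our sharp results use the following assumption.

**Assumption 1.** *We have $W_{\theta(z)}=\phi_{\mu(z)}$ on $\mathbb R^D$ with $\|\mu(z)\|\le R$. For some probability measure $\nu$, $Q(z,\cdot)\ge(1-\rho)\nu$ for all $z$. Here $R>0$ and $0<\rho<1$.*

Let $\mathcal P_D(R,\rho)$ be the class of these processes. Our second assumption is much weaker. Let $\beta(j)=\int\|Q^j(z,\cdot)-\pi\|_{TV}\,\pi(dz)$.

**Assumption 2.** *There are $A\ge1$, $\rho\in(0,1)$, $s\in(0,1]$ and $B,d\ge1$ such that:*

1. *$\beta(j)\le A\rho^j$ for all $j$;*
2. *$\int W_\theta^{1+s}W_{\theta'}^{-s}\le e^B$ for all $\theta,\theta'$;*
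3. *for each $\epsilon\in(0,1]$, the family contains a Hellinger $\epsilon$-net of size at most $(e^B/\epsilon)^d$.*

The first condition holds for some $(A,\rho)$ exactly when the chain is geometrically ergodic (Bradley, 2005, Theorem 3.7). The other two hold for the emissions of Assumption 1 with $d=D$.

They also hold, with $d=D(D+3)/2$, for the laws $N(\mu,\Sigma)$ with $\|\mu\|\le R$, $\|\Sigma-I\|_F\le R$ and $\Sigma\succeq I/R$. Indeed, for small $s$ the closed-form Rényi divergence of order $1+s$ between two such laws is at most $C_R(\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2)$, and it dominates $h^2$. In both examples, $s$ and $B$ depend only on $R$.

**Definition 2** (Forecasting Risk). The risk of a density forecast $\hat p(\cdot\,|\,x_1^T)$ for $x_{T+1}$ is

$$r_T(\hat p,P)=\mathbb E_P\,\mathrm{KL}\big(p(\cdot\,|\,\mathcal F_T)\,\big\|\,\hat p(\cdot\,|\,x_1^T)\big).$$

The minimax risk is $\mathcal R_T=\inf_{\hat p}\sup_{P\in\mathcal P_D(R,\rho)}r_T(\hat p,P)$.

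This is the expected loss in log score against a forecaster who knows the model. Under Assumption 1, conditioning that forecaster on $x_1^T$ alone changes the risk by $O(\rho^T)$; see (8).

**Definition 3** (The Exponent). Let $k=2\log(1/\rho)/R^2$ and $k^*=(14\sqrt7-20)/9\approx1.893$. Define $\sigma\ge0$ and $\tau\in(0,1]$ as follows.

1. If $k\le1$, then $\sigma=0$ and $\tau(1+\tau)=k$.
2. If $1<k\le k^*$, then $(1+3\sigma)^2=k(1+2\sigma)$ and $\tau(1+\tau)=(1+\sigma)(1+3\sigma)$.
3. If $k>k^*$, use the values at $k^*$, namely $\sigma=(\sqrt7-2)/3$ and $\tau=1$.

Set $\gamma=\tau/(1+\tau)$.

In every case $\sigma\le\tau$. Since $R^2/2$ is the limiting Shannon capacity of the observation equation as $D\to\infty$, the ratio $k$ compares how fast the chain forgets with how fast the data can reveal it. For example, when $R=1$, we get $\gamma\approx0.15$ at $\rho=0.9$ and $\gamma\approx0.44$ at $\rho=0.5$.

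Unless stated otherwise, the positive constants $c$ and $C$ depend only on $(R,\rho)$, or on $(A,\rho,s,B)$ under Assumption 2.

## 3 Sieve Construction

### 3.1 Setting up the Problem

We work under Assumption 1. Increasing $\rho$ enlarges the class, so for upper bounds we may assume $k\le k^*$.

Write $Q=(1-\rho)\nu+\rho Q_0$. At each date the chain *resets* to a fresh draw from $\nu$ with probability $1-\rho$, and otherwise moves according to $Q_0$. The resets at dates $2,\dots,n$ cut $\{1,\dots,n\}$ into a partition $\mathcal I$ of intervals.

Given $\mathcal I$, the signals $(\mu(z_t))_{t\in I}$ on different intervals are independent. The law $G_I$ of the signal on $I$ depends only on $I$: it comes from a $Q_0$-chain started from $\pi$ if $1\in I$, and from $\nu$ otherwise. Hence $x_1^n$ has density

$$p_n(x_1^n)=\sum_{\mathcal I}(1-\rho)^{|\mathcal I|-1}\rho^{\,n-|\mathcal I|}\prod_{I\in\mathcal I}p_{G_I}(x_I).\tag{2}$$

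**Definition 4** (Random Compression). Given an integer $M\ge3$, let $n=1+\lceil\log M/\log(1/\rho)\rceil$. Fix a $1/M$-net inside the ball of radius $R$ in $\mathbb R^D$, with at most $(1+2RM)^D$ points. Independently for each interval $I\subset\{1,\dots,n\}$, draw $M$ independent paths from $G_I$ and round their entries to the net. The compressed density $q$ is (2) with each $G_I$ replaced by the empirical law of its rounded paths.

The compression never looks at the data. Let $\mathcal S_M$ be the set of densities obtained from all possible choices of net-valued paths. This sieve does not depend on the true process, and

$$\log|\mathcal S_M|\le n^3MD\log(1+2RM)\le CDM(\log M)^4.\tag{3}$$

### 3.2 Bounding the Sampling Perturbation

An interval of length $\ell$ can carry exponentially many distinguishable paths, so $M$ draws may represent it poorly. Two effects compensate. Such an interval has probability of order $\rho^\ell$. It is also masked, because the same observations could have come from several short intervals. The next inequality measures the trade-off, with $G_0$ as the masking distribution.

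**Proposition 1** (Masked Gaussian Inequality). *Let $0\le\sigma\le\tau\le1$. Let $G$ and $G_0$ be probability measures on the centered ball of radius $r$ in a Euclidean space of any dimension. Then*

$$\iint\frac{\phi_\theta(y)^{1+\tau}}{p_G(y)^{\tau-\sigma}\,p_{G_0}(y)^{\sigma}}\,dy\,G(d\theta)\le(1+3r)\,e^{\Gamma r^2/2},$$

*where*

$$\Gamma=\max_{0\le a\le1}\big\{\tau(1+\tau)(1-a^2)+\sigma(1+\sigma)(1+a)^2\big\}.$$

*For the values in Definition 3 with $k\le k^*$, we have $\Gamma=(1+\sigma)k$.*

With $r=R\sqrt\ell$, the exponential factor is $\rho^{-(1+\sigma)\ell}$. The rarity of long intervals cancels exactly this factor.

### 3.3 Representing the Joint and Transition Densities

**Theorem 2** (Representing the Joint Density). *Under Assumption 1, the expectation of $\mathrm{KL}(p_n\|q)$ over the compression is at most $C(\log M)^6M^{-\tau}$.*

Under $q$, the conditional density of the last observation given the previous $n-1$ is a mixture of at most $nM$ Gaussians, with weights that depend on those observations. It approximates the predictive density given the whole past.

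**Theorem 3** (Representing the Transition Density). *Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the compression,*

$$\mathbb E_P\,\mathrm{KL}\big(p(\cdot\,|\,\mathcal F_{t-1})\,\big\|\,q(\cdot\,|\,x_{t-n+1}^{t-1})\big)\le C\delta^{-1}(\log M)^6M^{-\tau}.$$

## 4 Bayesian Estimation and Convergence Rates

### 4.1 The Estimator

Each $q\in\mathcal S_M$ defines a likelihood

$$f_q(x_1^{T+1})=\prod_{t<n}\phi_0(x_t)\prod_{t\ge n}q(x_t\,|\,x_{t-n+1}^{t-1}),$$

with both products restricted to $1\le t\le T+1$. Put the uniform prior on the sieve, and let $\bar f$ be the marginal likelihood. Let $\bar f_j(\cdot\,|\,\cdot)$ be the posterior predictive density after $j$ observations. The estimator averages the forecasts based on the $j$ most recent observations:

$$\hat p(\cdot\,|\,x_1^T)=\frac1{T+1}\sum_{j=0}^T\bar f_j(\cdot\,|\,x_{T-j+1}^T).\tag{4}$$

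### 4.2 The Exact Exponent

**Theorem 4** (Upper Bound). *For all $D\ge1$ and $T\ge3D$, the estimator (4) with $M=\lceil(T/D)^{1-\gamma}\rceil+2$ satisfies*

$$\sup_{P\in\mathcal P_D(R,\rho)}r_T(\hat p,P)\le C\,(D/T)^{\gamma}\log^6(T/D).$$

A randomized estimator $\hat p_\omega$ may also depend on a variable $\omega$ that is independent of the data and has a fixed law. A random compression matrix is an example.

**Theorem 5** (Lower Bound). *For every $\epsilon>0$ there is $D_0=D_0(R,\rho,\epsilon)$ with the following property. If $\min\{D,T/D\}\ge D_0$, then for every randomized estimator there is a finite-state $P\in\mathcal P_D(R,\rho)$ such that*

$$\Pr{}_{\!\omega}\big(r_T(\hat p_\omega,P)\le(D/T)^{\gamma+\epsilon}\big)<e^{-D}.$$

*In particular, $\mathcal R_T\ge(D/T)^{\gamma+\epsilon}$.*

Together these theorems prove (1). Theorem 5 allows $D$ to stay fixed as $T\to\infty$. Thus $\gamma$ is the supremum of the exponents valid for every $D$, even if the constant may depend arbitrarily on $D$. As $k\to0$ we have $\gamma\sim k$, so a strong or persistent signal does slow estimation.

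### 4.3 Geometrically Ergodic Dynamics

A geometrically ergodic chain need not reset in one step. It can be made to regenerate over several steps, but the observations in between then link the past to the future. We show that each such regeneration destroys a fixed fraction of the remaining information, whatever the dimension.

**Theorem 6** (Geometric Ergodicity). *There are $\gamma_0>0$ and $C$, depending only on $(A,\rho,s,B)$, with the following property. For every $T\ge d$, an estimator of the form (4) satisfies*

$$r_T(\hat p,P)\le C\,(d/T)^{\gamma_0}$$

*for all processes that satisfy Assumption 2 with the given emission family.*

## 5 Conclusion

Unrestricted latent dynamics can be forecast at a polynomial rate, and the number of series enters only through the effective sample size $T/D$. Under Doeblin's condition, random compression of the latent paths attains the best dimension-free exponent for every signal strength and mixing rate.

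Several questions remain open. We do not determine the exponent for a given small $D$, which may exceed $\gamma$, or the best exponent in Theorem 6. Our model does not include the switching autoregressive coefficients of Chang and Sangrey (2020). Finally, the estimator sums over an exponentially large sieve, and we make no claim that it can be computed efficiently.

## Appendix A Inequalities for Mixtures

### A.1 The Masked Gaussian Inequality (Proposition 1)

The first lemma is a Gaussian counterpart of a consequence of the maximum diversity theorem of Leinster and Meckes (2016). We prove it directly.

**Lemma 1.** *If $G$ has bounded support and $\alpha\ge1$, then*

$$\iint\phi_{\alpha\theta}(y)\,\frac{\phi_0(y)}{p_G(y)}\,dy\,G(d\theta)\le1.$$

*Proof.* Let $f=\int(\phi_{\alpha\theta}/\phi_0)\,G(d\theta)$ and $g=p_G/\phi_0$. Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $I/\alpha$. The Gaussian moment generating function gives $\mathbb E[f(Y')|Y]=g(Y)$. We must show that $\mathbb E[f(Y)/g(Y)]\le1$.

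Let $u=\min\{f/g,N\}$. The vectors $Y$ and $Y'$ are conditionally i.i.d. given a common Gaussian factor, so $(\mathbb Eu(Y))^2\le\mathbb E[u(Y)u(Y')]$. Also,

$$2u(Y)u(Y')\le u(Y)^2\frac{f(Y')}{f(Y)}+u(Y')^2\frac{f(Y)}{f(Y')}.$$

By symmetry, $\mathbb E[u(Y)u(Y')]\le\mathbb E[u(Y)^2g(Y)/f(Y)]\le\mathbb Eu(Y)$. Hence $\mathbb Eu(Y)\le1$. Let $N\to\infty$. ∎

*Proof of Proposition 1.* Since $u\mapsto u^{-\sigma}$ is convex, we may assume that $G_0$ is a point mass. After a rotation, it sits at $(v_1,0)$. Write $\theta=(\theta_1,\theta')$ and $y=(y_1,y')$, and set

$$g(y_1)=\int\phi_{\theta_1}(y_1)\,G(d\theta),\qquad G_{y_1}(d\theta)=\frac{\phi_{\theta_1}(y_1)}{g(y_1)}G(d\theta),\qquad p_{y_1}=\int\phi_{\theta'}\,G_{y_1}(d\theta).$$

Then $p_G(y)=g(y_1)p_{y_1}(y')$. We use the identity $\phi_u^{1+t}\phi_v^{-t}=e^{t(1+t)\|u-v\|^2/2}\phi_{u+t(u-v)}$, with $t=\sigma$ in the first coordinate and $t=\tau$ in the others. The integrand becomes

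$$e^{\Xi(\theta)/2}\,\phi_{m(\theta)}(y_1)\,\phi_{(1+\tau)\theta'}(y')\left[\frac{\phi_{\theta_1}(y_1)}{g(y_1)}\cdot\frac{\phi_0(y')}{p_{y_1}(y')}\right]^{\tau-\sigma}.$$

Here $m(\theta)=\theta_1+\sigma(\theta_1-v_1)\in[-3r,3r]$ and

$$\Xi(\theta)=\tau(1+\tau)\|\theta'\|^2+\sigma(1+\sigma)(\theta_1-v_1)^2\le\Gamma r^2,$$

as we see by taking $a=|\theta_1|/r$.

Fix $y_1$ and apply Lemma 1 to the $\theta'$-marginal of $G_{y_1}$. It shows that the bracket has mean at most one under the probability measure $G(d\theta)\phi_{(1+\tau)\theta'}(y')dy'$. By Jensen's inequality, so does its power $\tau-\sigma$. The integral is therefore at most

$$e^{\Gamma r^2/2}\int\sup_{|m|\le3r}\phi_m(y_1)\,dy_1\le(1+3r)e^{\Gamma r^2/2}.$$

If $k\le1$, then $\Gamma=k$. If $1<k\le k^*$, the function defining $\Gamma$ is $(1+\sigma)\{1+4\sigma+2\sigma a-(1+2\sigma)a^2\}$. Its maximum is attained at $a=\sigma/(1+2\sigma)$ and equals $(1+\sigma)(1+3\sigma)^2/(1+2\sigma)=(1+\sigma)k$. ∎

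### A.2 Sampling and Comparing Divergences

**Lemma 2.** *Let $p=w\int W_\theta\,G(d\theta)+(1-w)p_0$, where $W_\theta$ and $p_0$ are densities and $0<w\le1$. Let $p'$ be the same mixture with $G$ replaced by the empirical law of $M$ independent draws. For $0<t\le1$,*

$$\mathbb Eh^2(p,p')\le8M^{-t}w^{1+t}\iint W_\theta(y)^{1+t}p(y)^{-t}\,dy\,G(d\theta).$$

*Proof.* Pointwise,

$$(\sqrt p-\sqrt{p'})^2\le\min\{|p-p'|,|p-p'|^2/p\}\le|p-p'|^{1+t}p^{-t}.$$

Independent centered variables satisfy $\mathbb E|\sum V_i|^{1+t}\le2\sum\mathbb E|V_i|^{1+t}$ (von Bahr and Esseen, 1965). Centering multiplies a moment of order $1+t$ by at most four. Apply these two facts at each $y$ and integrate. ∎

The next comparison is of the type in Wong and Shen (1995).

**Lemma 3.** *If $\int p^{1+s}q^{-s}\le e^H$ with $0<s\le1$, then for $M\ge3$,*

$$\mathrm{KL}(p\|q)\le C_s\{(H+\log M)\,h^2(p,q)+1/M\}.$$

*Proof.* We have $\mathrm{KL}(p\|q)=\int q\,\psi(p/q)$, where $\psi(u)=u\log u-u+1$. Let $\Lambda=2(H+\log M)/s$. For $u\le e^\Lambda$, $\psi(u)\le C\Lambda(\sqrt u-1)^2$ with $C$ universal. For $u>e^\Lambda$, $\psi(u)\le(2/s)u^{1+s/2}\le(2/s)e^{-s\Lambda/2}u^{1+s}$. Integrate both bounds. ∎

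## Appendix B Representation Theory

### B.1 Representing the Joint Density (Theorem 2)

*Proof.* First ignore the rounding. Order the intervals by increasing length, and replace the $G_I$ by their empirical laws one at a time. Consider the step for an interval $I$ of length $\ell$, conditional on all earlier draws.

The terms of (2) change only for partitions that have a cut at each end of $I$, where the ends of the window count as cuts. Given these two cuts, the observations inside and outside $I$ are independent, and the outside density does not change. Before the step, the inside density is

$$p=w\,p_{G_I}+(1-w)\,p_{G_0},\qquad w=\rho^{\ell-1}.$$

The measure $G_0$ is built from shorter intervals, so it does not depend on the draws for $I$. Both measures live on the ball of radius $R\sqrt\ell$. By convexity, the squared Hellinger change in the whole density is at most the change in $p$.

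If $\ell\ge2$, then $p^\tau\ge(wp_{G_I})^{\tau-\sigma}((1-\rho)p_{G_0})^\sigma$. By Lemma 2 and Proposition 1, the expected squared change is at most

$$8M^{-\tau}w^{1+\sigma}(1-\rho)^{-\sigma}(1+3R\sqrt\ell)\,\rho^{-(1+\sigma)\ell}\le C\sqrt\ell\,M^{-\tau}.$$

If $\ell=1$, then $w=1$, and Proposition 1 with $\sigma=0$ gives the same final bound.

There are at most $n^2$ steps, so the triangle and Minkowski inequalities bound the total expected squared change by $Cn^5M^{-\tau}$. Rounding changes the density by at most $n/(4M^2)$ in $h^2$, by convexity and $h^2(\phi_u,\phi_v)\le\|u-v\|^2/4$. Therefore

$$\mathbb Eh^2(p_n,q)\le Cn^5M^{-\tau}.\tag{5}$$

Finally, $\int\phi_u^2/\phi_v=e^{\|u-v\|^2}$, so joint convexity gives $\int p_n^2/q\le e^{4R^2n}$. Combine (5) with Lemma 3 and $n\le C\log M$. ∎

### B.2 Forgetting

We use the following fact (Del Moral et al., 2003). If any two rows of a Markov kernel are within $\lambda$ in total variation, then applying the kernel multiplies Kullback-Leibler divergences by at most $\lambda$. The next lemma extends the argument of Boyen and Koller (1998) to contraction at random dates.

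**Lemma 4.** *Let $(Y_j,Z_j)$ be stationary, with $Y_j=(\xi_j,X_j)$ and $\xi_j\in\{0,1\}$. Suppose that the law of $(Y_{j+1},Z_{j+1})$ given the past depends only on $Z_j$, and that:*

1. *the laws of $(X_1,Z_1)$ given $(Z_0=z,\xi_1=1)$ are within $\lambda\in(0,1)$ of one another in total variation;*
2. *$I(Y_0;Z_j\,|\,Y_1^j=y)\le B_1$ for all $j\ge0$ and almost every $y$.*

*Let $N_j=\xi_1+\dots+\xi_j$. Then for every $\kappa>0$ and $n\ge1$,*

$$I(Y_{-\infty}^0;Y_n\,|\,Y_1^{n-1})\le B_1\sum_{j\ge n-1}\big\{\lambda^{\kappa j}+\Pr(N_j<\kappa j)\big\}.\tag{6}$$

*Proof.* Let $K_j$ be the divergence of the law of $Z_j$ given $Y_0^j$ from its law given $Y_1^j$. Both laws are updated by the same three operations:

1. condition on $\xi_{j+1}$;
2. apply the corresponding kernel from $Z_j$ to $(X_{j+1},Z_{j+1})$;
3. condition on $X_{j+1}$.

By the chain rule, conditioning does not increase the divergence on average. The second operation multiplies it by at most $\lambda^{\xi_{j+1}}$. Hence $\mathbb E[\lambda^{-\xi_{j+1}}K_{j+1}\,|\,Y_0^j]\le K_j$, and so $\mathbb E[\lambda^{-N_j}K_j]\le\mathbb EK_0\le B_1$.

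The second hypothesis says that $\mathbb E[K_j|Y_1^j]\le B_1$, and $N_j$ is a function of $Y_1^j$. Splitting on the event $\{N_j\ge\kappa j\}$ gives

$$I(Y_0;Z_j\,|\,Y_1^j)=\mathbb EK_j\le B_1\{\lambda^{\kappa j}+\Pr(N_j<\kappa j)\}.\tag{7}$$

By the chain rule and stationarity, the left side of (6) equals $\sum_{j\ge n-1}I(Y_0;Y_{j+1}\,|\,Y_1^j)$. By data processing, each term is at most the left side of (7). ∎

### B.3 Representing the Transition Density (Theorem 3)

*Proof.* Apply Lemma 4 with $X_j=x_j$, $Z_j=z_j$, $\xi_j\equiv1$, $\lambda=\rho$ and $\kappa=1$. Given $(z_j,x_1^j)$, the law of $x_0$ is a Gaussian mixture with means in the ball of radius $R$. Any two such mixtures have divergence at most $2R^2$, so we can take $B_1=2R^2$. Thus, for every $n\ge1$,

$$I(x_{-\infty}^0;x_n\,|\,x_1^{n-1})\le2R^2\rho^{n-1}/(1-\rho).\tag{8}$$

For the $n$ in Definition 4, this is at most $C/M$.

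The quantity in the theorem equals the left side of (8) plus $\mathbb E_P\mathrm{KL}(p_n(\cdot|x_1^{n-1})\|q(\cdot|x_1^{n-1}))$. By the chain rule, the second term is at most $\mathrm{KL}(p_n\|q)$. Apply Theorem 2 and Markov's inequality. ∎

## Appendix C Upper Bounds

### C.1 The Rate under Doeblin's Condition (Theorem 4)

*Proof.* Consider (4) for any finite family $\{f_q:q\in\mathcal S\}$. By convexity and stationarity,

$$(T+1)\,r_T(\hat p,P)\le\sum_{j=0}^T\mathbb E\,\mathrm{KL}\big(p(\cdot|\mathcal F_j)\,\|\,\bar f_j(\cdot|x_1^j)\big)=\mathbb E\log\frac{p(x_1^{T+1}|\mathcal F_0)}{\bar f(x_1^{T+1})}.$$

Since $\bar f\ge f_q/|\mathcal S|$, the right side is at most

$$\log|\mathcal S|+\min_{q\in\mathcal S}\mathbb E\log\frac{p(x_1^{T+1}|\mathcal F_0)}{f_q(x_1^{T+1})}.\tag{9}$$

Take $\mathcal S=\mathcal S_M$, and choose $q$ by Theorem 3 with $\delta=1/2$. Each of the first $n-1$ observations contributes at most $R^2/2$. By (3), the quantity (9) is at most $C(DM+TM^{-\tau})(\log M)^6$. The theorem follows because $(1-\gamma)\tau=\gamma$. ∎

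By convexity and data processing, the same calculation gives

$$\sup_{P\in\mathcal P_D(R,\rho)}\mathrm{KL}\big(p(x_1^T)\,\|\,\bar f(x_1^T)\big)\le CD\,(T/D)^{1-\gamma}\log^6(T/D).\tag{10}$$

### C.2 The Rate under Geometric Ergodicity (Theorem 6)

*Proof.* **Step 1: a minorization with uniform constants.** Related arguments appear in Aldous et al. (1997). Choose an even $m$, depending only on $(A,\rho)$, such that $\beta(m/2)\le1/8$. Take the density, relative to $\pi\otimes\pi$, of the absolutely continuous part of the law of $(z_0,z_{m/2})$. Let $g$ be the minimum of this density and one. Then $\iint(1-g)\,d\pi\,d\pi\le1/8$.

By Markov's inequality, each of the sets

$$S=\Big\{z:\int(1-g(z,y))\,\pi(dy)\le\tfrac14\Big\},\qquad S'=\Big\{z':\int(1-g(y,z'))\,\pi(dy)\le\tfrac14\Big\}$$

has probability at least $1/2$. On $S\times S'$ we have $\int g(z,y)g(y,z')\,\pi(dy)\ge1/2$. Hence, for almost every $z$,

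$$Q^m(z,\cdot)\ge b(z)\,\nu,\qquad\nu=\pi(\cdot|S')\le2\pi,\qquad b=\tfrac12\pi(S')1_S,\qquad u:=\int b\,d\pi\ge\tfrac18.$$

Let $Z_j=z_{jm}$ and $X_j=x_{(j-1)m+1}^{jm}$. Following Nummelin (1978), draw labels $\xi_j\in\{0,1\}$ that are independent of one another and of the observations given the chain. The probability that $\xi_j=1$ is the density of $b(Z_{j-1})\nu$ relative to $Q^m(Z_{j-1},\cdot)$, evaluated at $Z_j$. Given the past, $\xi_j=1$ then has probability $b(Z_{j-1})$, and on that event $Z_j\sim\nu$. Thus $(\xi_j)$ is a stationary renewal process.

**Step 2: renewals are frequent.** This is a quantitative form of one direction of Kendall's renewal theorem. Let $u_j=\Pr(\xi_j=1|\xi_0=1)$. For $j\ge1$ we have $u_j=\nu Q^{m(j-1)}b$, so $|u_j-u|\le2A\rho^{j-1}$. Hence

$$\sum_{j\ge0}u_j\zeta^j=\frac u{1-\zeta}+H(\zeta),$$

where $H$ is analytic and bounded by a constant $H_0(A,\rho)$ on $|\zeta|<\rho^{-1/2}$. By the renewal equation, the generating function of a gap between renewals is

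$$F(\zeta)=1-\frac{1-\zeta}{u+(1-\zeta)H(\zeta)},\qquad|\zeta|<1.$$

Let $\eta=\min\{1/(16H_0),\rho^{-1/2}-1\}$. On $|\zeta-1|<\eta$ the denominator has modulus at least $1/16$, so the right side is analytic there. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. The radius of convergence of $F$ is therefore at least $1+\eta$, and $F(1+\eta/2)\le1+8\eta$.

The first renewal occurs at $i$ with probability $u\Pr(\text{gap}\ge i)$, so it also has an exponential tail. Chernoff's bound now gives $\Pr(N_j<\kappa j)\le Ce^{-cj}$ for some $\kappa=\kappa(A,\rho)>0$.

**Step 3: forgetting.** Assumption 2 gives $\mathrm{KL}(W_\theta\|W_{\theta'})\le B/s$. So any two mixtures of $m$-fold products of emissions have divergence at most $mB/s$. By the Bretagnolle-Huber inequality, they are within $\lambda=1-\frac12e^{-mB/s}$ in total variation.

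Given $(Z_0=z,\xi_1=1)$, the law of $Z_1$ is $\nu$ for every $z$. Given $Z_1$ as well, the law of $X_1$ is such a mixture. This verifies the first hypothesis of Lemma 4. The second holds with $B_1=\log2+mB/s$, because $\xi_0$ is binary and the law of $X_0$ given $(\xi_0,Z_j,Y_1^j)$ is such a mixture. Hence

$$I(Y_{-\infty}^0;Y_n\,|\,Y_1^{n-1})\le Ce^{-cn}.\tag{11}$$

**Step 4: compression.** Given $\xi_1^n$, the law of $X_1^n$ is a mixture of $mn$-fold products of emissions. Replace its mixing measure by $M$ independent draws. By Lemma 2 with $w=1$ and $t=s$, and by Jensen's inequality, the expected squared Hellinger error is at most $8e^{Bmn}M^{-s}$. Rounding each entry to a $1/M$-net makes an error of at most $mn/M^2$. By Lemma 3 with $H=Bmn$, some outcome has divergence at most $e^{Cn}M^{-s/2}$.

Do this for each label sequence. Then give the label sequences probabilities proportional to $1+\lfloor M\Pr(\xi_1^n)\rfloor$, which costs at most $2^n/M$ in divergence. Call the resulting law $q$.

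Take $n=\lceil c_0\log M\rceil$ for a small constant $c_0$. Then both (11) and the divergence of the law of $Y_1^n$ from $q$ are at most $CM^{-c}$. Moreover, $q$ lies in a set $\mathcal S$ that does not depend on the process, with

$$\log|\mathcal S|\le2^n\{\log(M+1)+Mmnd(B+\log M)\}\le CdM^2.$$

Each $q\in\mathcal S$ defines a process. Its first $n-1$ blocks have uniform labels and a fixed emission, and later blocks follow $q(Y_j|Y_{j-n+1}^{j-1})$. Let $f_q$ be its marginal density for $x_1^{T+1}$.

For the $q$ constructed above, the decomposition in Section B.3 bounds the expected divergence given $Y_{-\infty}^0$ by $nB_1+CTM^{-c}$. Discarding future labels and averaging over past labels can only lower it. So (9) gives $r_T(\hat p,P)\le C(dM^2/T+M^{-c})$. Take $M=\lceil(T/d)^{1/3}\rceil+2$. ∎

## Appendix D Lower Bounds

In this appendix, constants may also depend on $\epsilon$. All $o(\ell)$ terms are uniform in $D$.

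### D.1 A Packing of Finite-State Processes

**Lemma 5.** *For every $\epsilon\in(0,1)$ there is $r>0$ with the following property. For all sufficiently large $D$ and $\ell$, and $M=\lceil e^{r\ell}\rceil$, there are $\lceil e^{MD}\rceil$ finite-state processes in $\mathcal P_D(R,\rho)$ whose laws of $x_1^\ell$ satisfy $h^2\ge M^{-\tau-\epsilon}$ pairwise.*

*Proof.* The parameters $r$, $\delta\in(0,1)$, $\eta\in(0,1]$ and $a\in[0,1)$ are chosen below. Only $\eta$ depends on $\ell$, and none depends on $D$. Let $b=\sqrt{1-a^2}$, and let $\mathbf e$ be the first coordinate vector.

**Words.** A word $u=(u_1,\dots,u_\ell)$ is a sequence of unit vectors orthogonal to $\mathbf e$. For large $D$ there are $N=\lceil e^{\delta^2\ell D/8}\rceil$ words such that

$$\sum_i|\langle u_i,v_{i+j}\rangle|\le\delta\ell\qquad\text{for all }u\ne v\text{ and all shifts }j,\tag{12}$$

where the sum is over indices for which both letters exist. To see this, draw all letters independently and uniformly from $\{\pm(D-1)^{-1/2}\}^{D-1}$. Apply Hoeffding's inequality to each choice of signs for the terms in (12). The total failure probability is at most $N^2\cdot2\ell\cdot2^\ell e^{-\delta^2\ell(D-1)/2}<1$.

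**Codebooks.** A codebook $\mathcal C$ is a set of $M$ of these words. The fraction of codebooks sharing more than $M/2$ words with a given one is at most $2^M(M/N)^{M/2}$. Greedy selection therefore gives at least $(N/4M)^{M/2}$ codebooks with $|\mathcal C\setminus\mathcal C'|\ge M/2$ pairwise. For large $D$ and $\ell$, this number exceeds $\lceil e^{MD}\rceil$.

**Chains.** The chain for $\mathcal C$ has an idle state $0$ and active states $(u,i)$, for $u\in\mathcal C$ and $1\le i\le\ell$. Its kernel is $(1-\rho)\delta_0+\rho Q_0$, where $\delta_0$ is the point mass at the idle state. Under $Q_0$:

- the idle state moves to each $(u,1)$ with probability $\eta/M$, and otherwise stays idle;
- $(u,i)$ moves to $(u,i+1)$ for $i<\ell$;
- $(u,\ell)$ moves to $0$.

The means are

$$\mu(0)=-R\,\mathbf e,\qquad\mu(u,i)=R(a\,\mathbf e+b\,u_i).$$

The stationary process $P_{\mathcal C}$ lies in $\mathcal P_D(R,\rho)$. The window $1,\dots,\ell$ contains a complete word with probability

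$$w=\pi(0)\,\eta\rho^\ell\ge(1-\rho)\eta\rho^\ell,$$

which does not depend on $\mathcal C$. That word is uniform on $\mathcal C$, and every other window contains an idle date. Fix two of the selected codebooks, $\mathcal C$ and $\mathcal C'$.

**Case 1: $k\le k^*$.** Let $a=\sigma/(1+2\sigma)$ and $U=k+\sigma^2(1+a)^2$. Then

$$U=\tau(1+\tau)b^2\le(1+\sigma)^2(1+a)^2.\tag{13}$$

For $k\le1$ this is immediate. For $k>1$ it holds with equality, because $k=(1+2\sigma)(1+a)^2$ and $(1+3\sigma)(1-a)=(1+\sigma)(1+a)$.

Let $L=\ell R^2/2$, so that $\rho^\ell=e^{-kL}$. Let $V=(1+2\tau)b^2$, so that $U+\tau^2b^2=\tau V$. For a small $\zeta>0$, set

$$\eta=e^{-\zeta L},\qquad r=(V-3\zeta)R^2/2,\qquad J=\lceil2+\tau V/\zeta\rceil,\qquad\delta=\zeta/(4J).$$

With $v=R(a+\sigma(1+a))$, define the events

$$E_0=\Big\{\max_{j\le\ell}\Big|\sum_{i\le j}(\langle x_i,\mathbf e\rangle-v)\Big|\le2\sqrt\ell\Big\},\qquad E_u=\Big\{\sum_{i\le\ell}\langle x_i,u_i\rangle\ge(1+\tau)Rb\ell\Big\},$$

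and let $E=E_0\cap\bigcup_{u\in\mathcal C\setminus\mathcal C'}E_u$. Given the latent path, $E_0$ is independent of the $E_u$.

*The event $E_0$.* If the $\langle x_i,\mathbf e\rangle$ were i.i.d. $N(v,1)$, Kolmogorov's inequality would give $E_0$ probability at least $3/4$. Given the path, they have means $m_i$, and the log likelihood ratio is

$$\sum_i(m_i-v)(\langle x_i,\mathbf e\rangle-v)-\tfrac12\sum_i(m_i-v)^2.$$

Here $m_i-v=-R\sigma(1+a)$ at active dates and $m_i-v=-R(1+\sigma)(1+a)$ at idle dates. Suppose the set $S$ of active dates consists of at most $J$ maximal intervals. Then the first sum is $O(J\sqrt\ell)$ on $E_0$, and so

$$\Pr(E_0|S)=\exp\Big\{-\tfrac12R^2(1+a)^2\big[\sigma^2|S|+(1+\sigma)^2(\ell-|S|)\big]+o(\ell)\Big\}.\tag{14}$$

Each date is active with conditional probability at most $\rho$, so $\Pr(S)\le e^{-kR^2|S|/2}$. There are only polynomially many such sets $S$. By (13) and (14),

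$$\Pr(E_0\text{ and at most }J\text{ active intervals})\le e^{-UL+o(\ell)}.\tag{15}$$

More than $J$ active intervals require at least $J$ departures from the idle state inside the window. This has probability at most $(\ell\eta)^J\le e^{-(\tau V+2\zeta)L+o(\ell)}$.

*The event $E$ under $P_{\mathcal C}$.* If the window contains the complete word $u$, the sum defining $E_u$ is $N(Rb\ell,\ell)$. So $E_u$ has conditional probability $e^{-\tau^2b^2L+o(\ell)}$. Together with (14), this gives

$$P_{\mathcal C}(E)\ge\frac w2\,e^{-(\sigma^2(1+a)^2+\tau^2b^2)L+o(\ell)}=e^{-(\tau V+\zeta)L+o(\ell)}.$$

*The event $E$ under $P_{\mathcal C'}$.* Let $u\notin\mathcal C'$, and suppose there are at most $J$ active intervals. By (12), the sum defining $E_u$ has conditional mean at most $RbJ\delta\ell$. Hence $E_u$ has conditional probability at most

$$e^{-(1+\tau-J\delta)^2b^2L}\le e^{-((1+\tau)^2b^2-\zeta)L}.$$

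Take a union bound over $u$, and use (15) and $(1+\tau)^2b^2-V=\tau^2b^2$:

$$P_{\mathcal C'}(E)\le(\ell\eta)^J+Me^{-((1+\tau)^2b^2-\zeta+U)L+o(\ell)}\le e^{-(\tau V+2\zeta)L+o(\ell)}.$$

For large $\ell$, it follows that

$$h^2\ge\Big(\sqrt{P_{\mathcal C}(E)}-\sqrt{P_{\mathcal C'}(E)}\Big)^2\ge e^{-(\tau V+2\zeta)L}.$$

This is at least $M^{-\tau-\epsilon}$ if $\zeta$ is small enough that $\tau V+2\zeta\le(\tau+\epsilon)(V-3\zeta)$.

**Case 2: $k>k^*$.** Now $\tau=1$. Take $a=0$, $\eta=1$ and $\delta=e^{-r-1}$, so that $M\delta^\ell\le1/8$ for large $\ell$. By (12) and the arithmetic-geometric mean inequality, $|\prod_i\langle u_i,v_i\rangle|\le\delta^\ell$ for distinct words $u$ and $v$. Let

$$\Psi=\sum_{u\in\mathcal C\setminus\mathcal C'}u_1\otimes\dots\otimes u_\ell,\qquad g=\langle\Psi,x_1\otimes\dots\otimes x_\ell\rangle.$$

The conditional mean of $g$ is zero whenever the window contains an idle date. Hence

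$$\mathbb E_{\mathcal C}\,g-\mathbb E_{\mathcal C'}g\ge wR^\ell\big(\tfrac12-2M\delta^\ell\big)\ge wR^\ell/4.$$

Given the path, $x_1\otimes\dots\otimes x_\ell$ has second moment matrix $\bigotimes_i(I+\mu(z_i)\mu(z_i)^\top)$, whose norm is $(1+R^2)^\ell$. Also $\|\Psi\|^2\le M+M^2\delta^\ell\le2M$. So $\mathbb Eg^2\le2M(1+R^2)^\ell$ under both laws. By Cauchy-Schwarz,

$$h^2\ge\frac{(\mathbb E_{\mathcal C}\,g-\mathbb E_{\mathcal C'}g)^2}{2(\mathbb E_{\mathcal C}\,g^2+\mathbb E_{\mathcal C'}g^2)}\ge\frac{e^{-C_1\ell}}M,$$

where $C_1$ depends only on $(R,\rho)$. Take $r=C_1/\epsilon$. ∎

### D.2 From the Packing to the Forecasting Risk (Theorem 5)

*Proof.* Take $\epsilon\in(0,1)$. Apply Lemma 5 with the smallest $\ell$ for which $M\ge(T/D)^{1-\gamma+\epsilon}$. Then $M\le C(T/D)^{1-\gamma+\epsilon}$, and $\ell$ is large when $T/D$ is large. Let $\Delta=M^{-\tau-\epsilon}$.

**Step 1: a longer sample identifies the process.** We use robust tests in the manner of Birgé (2013). Let $p,p'$ be the window densities of two processes in the packing. Let $\psi_0$ be $\sqrt{p'/p}$ truncated to $[1/2,2]$. Checking the truncated and untruncated cases separately gives

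$$p(1-\psi_0)+p'(1-1/\psi_0)\ge\tfrac14(\sqrt p-\sqrt{p'})^2.$$

So $\mathbb E_p\psi_0+\mathbb E_{p'}\psi_0^{-1}\le2-\Delta/4$. Rescale $\psi_0$ to make the two means equal. The resulting function $\psi$ takes values in $[1/4,4]$ and satisfies $\mathbb E_p\psi=\mathbb E_{p'}\psi^{-1}\le1-\Delta/8$.

Consider $n=\lceil48MD/\Delta\rceil$ windows of length $\ell$, separated by gaps of the smallest length $j$ with $\rho^j\le\Delta/64$. They span $T'$ dates, where

$$T\le T'\le C\ell MD/\Delta.$$

By Doeblin's condition, the law of each window given the earlier ones is within $\rho^j$ of its stationary law in total variation. The two conditional means are therefore at most $1-\Delta/16$. By Markov's inequality, comparing the product of $\psi$ over the windows with one gives a test whose error probabilities are at most $e^{-n\Delta/16}\le e^{-3MD}$.

The true process thus wins all its pairwise tests with probability at least $1/2$. By Fano's inequality, every density $f$ of $x_1^{T'}$ satisfies

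$$\max_P\mathrm{KL}\big(p(x_1^{T'})\,\|\,f\big)\ge MD/2-1,\tag{16}$$

where the maximum is over the packing.

**Step 2: a good forecast contradicts (16).** Suppose that $\Pr_\omega(r_T(\hat p_\omega,P)\le\varrho)\ge e^{-D}$ for every $P$ in the packing. With $\bar f$ as in (10), define

$$f_\omega(x_1^{T'})=\bar f(x_1^T)\prod_{t=T}^{T'-1}\hat p_\omega(x_{t+1}\,|\,x_{t-T+1}^t),\qquad f=\mathbb E_\omega f_\omega.$$

By convexity and stationarity, each factor in the product contributes at most $r_T(\hat p_\omega,P)$ to $\mathrm{KL}(p(x_1^{T'})\|f_\omega)$.

For a given $P$, the density $f$ is at least $e^{-D}$ times the average of $f_\omega$ over those $\omega$ with risk at most $\varrho$. Jensen's inequality, (10) and (16) give

$$MD/2-1\le D+CD\,(T/D)^{1-\gamma}\log^6(T/D)+T'\varrho.$$

When $T/D$ is large, this forces

$$\varrho\ge\frac{MD}{4T'}\ge\frac{c\,\Delta}\ell>(D/T)^{\gamma+4\epsilon},$$

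because $(1-\gamma+\epsilon)(\tau+\epsilon)\le\gamma+3\epsilon$ and $\ell\le C\log(T/D)$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎
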